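\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cum}{\mathrm{cum}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}

\title{\bf Smoothed Fourier PCA and Underdetermined ICA without Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smoothed Fourier PCA decomposes derivative tensors of Gaussian averages of the log characteristic function. These tensors exist for every distribution. We use them to give a polynomial-time algorithm for underdetermined ICA that assumes nothing about the moments or cumulants of the sources. Let the $n\times m$ mixing matrix satisfy the condition $\sigma_m(A^{\odot d/2})\ge\sigma$ of Goyal, Vempala and Xiao, and let the sources be drawn from any distribution at Kolmogorov distance $\Delta$ from the Gaussians. We find the columns to accuracy $\eps$ in time $(m/\Delta)^{K}\poly(1/\sigma,1/\eps)$, where $K=2^{O(\sqrt d)}/\Delta^2$. The result extends to sources with different distributions and to unknown Gaussian noise. We also prove that every algorithm needs an exponent of at least $2^{\Omega(\sqrt d)}+\Omega(1/\Delta^2)$. The main tool is a quantitative Marcinkiewicz theorem on short real intervals.
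\end{abstract}

\section{Introduction}

Independent Component Analysis (ICA) asks for an unknown matrix $A\in\R^{n\times m}$, given samples of $x=As$ where the coordinates of $s$ are independent. Algorithms with provable guarantees almost always go through moments. Two examples show the reach and the limits of this approach. If $s$ is uniform in a cube, the fourth cumulant tensor of $x$ is a multiple of $\sum_jA_j^{\otimes4}$, and one can look for the columns $A_j$ by decomposing it. If the coordinates of $s$ are Cauchy, the columns are still determined by the law of $x$, but $x$ does not even have a mean.

Goyal, Vempala and Xiao \cite{GVX} gave the first polynomial-time algorithm for the \emph{underdetermined} case $m>n$. Their method, Fourier PCA, decomposes derivative tensors of $\psi(u)=\log\E e^{iu^Tx}$. Its hypothesis on $A$ is that the tensors $A_j^{\otimes d/2}$ are linearly independent. It has two further hypotheses on the sources: each must have a cumulant bounded away from zero at some order between $d$ and a parameter $k$, and moments beyond that order must be bounded. The exponent of the running time grows with $k$. Identifiability requires only that the sources be non-Gaussian \cite{EK}.

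We remove both hypotheses. Under the same condition on $A$, our algorithm (a) needs no finite moment of any order, (b) measures non-Gaussianity by Kolmogorov distance, and (c) tolerates unknown Gaussian noise. We also determine how the exponent of the sample and time complexity must grow with each of its two parameters. To our knowledge, no polynomial-time algorithm with property (a) was known even for general invertible $A$. We first review earlier work and then state the results.

\paragraph{ICA.}
For square $A$, rigorous algorithms begin with Frieze, Jerrum and Kannan \cite{FJK}. Gaussian noise was treated in \cite{AGMS,BRV}, and sample complexity in \cite{VX,AY}. All of these assume at least four moments. Derivatives of $\psi$ were used for ICA by Yeredor \cite{Yer}. Advances in overcomplete tensor decomposition, such as \cite{MSS,BCPV}, apply to underdetermined ICA through cumulant tensors, so they also need moments.

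Anderson et al.\ \cite{ABGRV} proved exponential sample lower bounds for noisy ICA in fixed dimension. Xiao et al.\ \cite{Xiao} proved noiseless ones for equally spaced columns in the plane, whose low-order cumulants are invariant under rotation. We use that configuration in our lower bound.

\paragraph{Heavy tails.}
The work closest to ours is by Anderson, Goyal, Nandi and Rademacher \cite{AGNR}. They solve square ICA when each source has a finite moment of some order greater than one. They dispense with moments when $A$ is orthogonal. Their method orthogonalizes the columns and then damps the density by a Gaussian, and it has no counterpart for $m>n$. That very large samples point along the columns is familiar from work on stable sources \cite{Kid}.

\paragraph{Marcinkiewicz's theorem.}
If $\psi$ is a polynomial, then the distribution is Gaussian \cite{Mar}. Sapogov \cite{Sap} and Golinskii \cite{Gol} bounded the coefficients of a polynomial whose exponential is close to a characteristic function. Michelen and Sahasrabudhe \cite{MS}, Eremenko and Fryntov \cite{EF}, and Dinh et al.\ \cite{DGTT} deduce closeness to a Gaussian from exponential moments and a complex zero-free region. We share with them the use of the inequality $|\E e^{zs}|\le\E e^{s\re z}$, followed by a Harnack-type estimate and Esseen's inequality. Chen, De and Servedio \cite{CDS} gave an effective bound on the gaps between nonzero cumulants of a bounded random variable. Our application needs a statement without tail assumptions that is uniform as the interval shrinks.

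\paragraph{Tensor decomposition and ridge functions.}
The function $\psi$ is a sum of ridge functions, one for each source. The Hermite tensors of such a sum have low rank, a fact used for neural networks in \cite{JSA}. We decompose them by a variant of simultaneous diagonalization \cite{LRA,GVX}. Liu \cite{Liu} learns sums of Lipschitz ridge functions from queries on a large domain. In our setting $\psi$ need not be Lipschitz, and we can only rely on estimating it in a small ball.

\subsection{Results}

Throughout, $x=As+\eta$, where $A\in\R^{n\times m}$ has unit columns and $2\le n\le m$. The sources $s_1,\dots,s_m$ and the noise $\eta$ are independent, and $\eta$ is Gaussian with unknown mean and covariance $\Sigma$, possibly zero. The algorithm is given $m$, an even $d\ge2$, and a number $0<\sigma\le\sigma_m(A^{\odot d/2})$. Here $A^{\odot \ell}$ is the matrix with columns $A_j^{\otimes\ell}$. The notation $\poly$ always stands for a polynomial of absolute degree.

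A random variable is \emph{$\Delta$-far from Gaussian} if its Kolmogorov distance from every Gaussian, point masses included, is at least $\Delta$. Since a source can be drowned out by the others or by the noise, we also need to measure its size. Let primes denote independent copies. We call $R>0$ a \emph{radius} if $\Pr(\|x-x'\|>R)\le10^{-4}$. Every distribution has a radius. The \emph{weight} of source $j$ is
\[
\omega_j=\E\min\{1,(s_j-s_j')^2/R^2\}.
\]
A list of unit vectors is \emph{$\eps$-correct} if each member is within $\eps$ of $A_j$ or $-A_j$ for some $j$, with a different $j$ for each member. We say that the list \emph{contains} these columns.

\begin{theorem}[Underdetermined ICA]\label{thm:main}
There is an algorithm that, given a radius $R$ and $\omega,\Delta,\eps\in(0,1]$, returns with probability at least $9/10$ an $\eps$-correct list containing every column whose source is $\Delta$-far from Gaussian and has weight at least $\omega$. Its sample and time complexity are
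\[
\Big(\frac{n}{\omega\Delta}\Big)^{2^{O(\sqrt d)}/\Delta^2}\poly(m,1/\sigma,1/\eps).
\]
\end{theorem}

Nothing is assumed about the remaining sources. When the sources have a common law and there is no noise, the parameters $R$ and $\omega$ disappear, however heavy the tails are.

\begin{corollary}\label{cor:iid}
Let $\eta=0$, and let the sources have a common unknown distribution that is $\Delta$-far from Gaussian. Then an $\eps$-correct list of all the columns can be found with probability at least $3/4$, with sample and time complexity $(m/\Delta)^{2^{O(\sqrt d)}/\Delta^2}\poly(1/\sigma,1/\eps)$.
\end{corollary}

The full statement, Theorem~\ref{thm:full}, adapts to the sources. In particular, nothing is lost under the hypotheses of \cite{GVX}.

\begin{theorem}\label{thm:cum}
Let $0<\Delta_0\le1\le M$ and $\|\Sigma\|\le M$. Suppose that for each $j$ there is $k_j\in(d,k]$ with $|\cum_{k_j}(s_j)|\ge\Delta_0$ and $\E|s_j|^{k_j+1}\le M$. Then an $\eps$-correct list of all the columns can be found with probability at least $9/10$, with sample and time complexity $(k^kmM/\Delta_0)^{O(k)}\poly(1/\sigma,1/\eps)$.
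\end{theorem}

For comparison, the main theorem of \cite{GVX} depends on $m$ and $\sigma$ as $(m/\sigma)^{O(k(k-d))}$, once its frequency parameter is substituted.

Our algorithm finds a column whenever the log characteristic function $\psi_s$ of its source is not too close to a polynomial. We measure this by the \emph{truncation error}
\[
\err_d(s;r)=\min_{\deg P\le d}\ \max_{|t|\le r}|\psi_s(t)-P(t)|,
\]
where $P$ has complex coefficients. The next theorem is our main analytic result.

\begin{theorem}[Quantitative Marcinkiewicz theorem]\label{thm:marc}
For $d\ge2$ and $0<\Delta\le1$ there is $K=2^{O(\sqrt d)}/\Delta^2$ with the following property. Let $s$ be a real random variable that is $\Delta$-far from Gaussian, whose characteristic function $\phi_s$ has no zero in $[-r,r]$. If $0<h\le1$ and $|\phi_s(t)|\le e^{-h}$ for some $t\in[-r,r]$, then
\[
\err_d(s;r)\ge(h/K)^K.
\]
\end{theorem}

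Neither factor in the exponent is an artifact of the method.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c>0$ such that, for every even $d\ge4$ and $0<\Delta\le c$, some distribution $\mu$ that is $\Delta$-far from Gaussian has the following property for infinitely many $m$. Consider noiseless models with all sources distributed as $\mu$ and with $\sigma_m(A^{\odot d/2})\ge1/m$. Any algorithm that returns a $\frac1{3d}$-correct list of all the columns with probability at least $3/4$ on every such model uses at least
\[
m^{c\,(2^{c\sqrt d}+1/\Delta^2)}
\]
samples.
\end{theorem}

Thus the best exponent of $m$ in Corollary~\ref{cor:iid} is $\Theta(1/\Delta^2)$ for fixed $d\ge4$, and $2^{\Theta(\sqrt d)}$ for fixed small $\Delta$. When both vary, our bounds differ as a product differs from a sum.

\section{Preliminaries}

The letters $C,c$ denote sufficiently large and sufficiently small positive absolute constants. We make no attempt to optimize them. Samples can be arbitrarily large, so time is counted in operations on real numbers, including $\exp$, $\log$ and Gaussian sampling. As in \cite{GVX}, eigenvector computations are treated as exact. We need them only for real symmetric matrices.

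\paragraph{Probability.}
We write $\phi_x(u)=\E e^{iu^Tx}$, and $\psi_x$ for the continuous logarithm of $\phi_x$ with $\psi_x(0)=0$. For the observed vector we write $\phi,\psi$, and for source $j$ we write $\phi_j,\psi_j$. Translating a random variable changes neither its truncation error nor its distance from the Gaussians. We put $y_j=s_j-s_j'$. The letters $g,g'$ denote independent standard Gaussians of the appropriate dimension, and $\gamma$ is their density.

\paragraph{Matrices.}
Put $\ell=d/2$ and $\dist(a,b)=\min\|a\pm b\|$. For unit vectors, $\dist$ is at most $\sqrt2$ times the sine of the angle. The Gram matrix of $A^{\odot l}$ is the $l$th entrywise power of $A^TA$. Hence the Schur product theorem gives $\sigma_m(A^{\odot l})\ge\sigma$ for all $l\ge\ell$. The $2\times2$ principal submatrices give, for $i\ne j$,
\begin{equation}\label{eq:sep}
1-|A_i^TA_j|\ge(1-|A_i^TA_j|^\ell)/\ell\ge\sigma^2/\ell .
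\end{equation}
Decreasing $\eps$ if necessary, we assume $\eps\le\sigma/(4\sqrt d)$. Then $\dist(A_i,A_j)\ge8\eps$.

\paragraph{Hermite tensors.}
Let $H_k=(-1)^kD^k\gamma/(\gamma\sqrt{k!})$. In one dimension this is the orthonormal Hermite polynomial. By orthogonality, $\E F(g)H_k(g)=0$ for polynomials $F$ of degree less than $k$, and for all $F\in L^2(\gamma)$,
\begin{equation}\label{eq:bessel}
\|\E F(g)H_k(g)\|_F\le\|F\|_{L^2(\gamma)},\qquad \E\|H_k(g)\|_F^2\le n^k .
\end{equation}
If $a$ is a unit vector and $F$ is a bounded function of one variable, rotation invariance gives
\begin{equation}\label{eq:ridge}
\E F(a^Tg)H_k(g)=\big(\E F(g_1)H_k(g_1)\big)\,a^{\otimes k}.
\end{equation}

\section{Algorithms}\label{sec:alg}

\subsection{Tensor decomposition}

Our tensors have the form $\sum_jc_jA_j^{\otimes k}$ with $k>d$, and many of the $c_j$ may be tiny. We want every column with a large coefficient and no false columns. The idea is to contract one mode with a vector that is nearly orthogonal to exactly one column. Set
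\[
\zeta=\frac{\sigma}{2250\,m^2\sqrt{nd}},\qquad \lambda=\frac{10\sqrt m}{\sigma\zeta\eps}.
\]
Draw $g,g'\in\R^n$ once. Let $Z$ be the set of vectors $(g\cos\theta+g'\sin\theta)/(15\sqrt n)$, where $\theta$ ranges over the multiples of $1/(4\lambda)$ in $[0,\pi]$. For a real tensor $T$ of order $k$ and $y\in\R^{n^\ell}$, let $T[y]$ be the $n^{k-\ell-1}\times n$ matrix obtained by contracting the first $\ell$ modes with $y$.

\begin{center}\fbox{\begin{minipage}{0.92\textwidth}
{\bf Partial Decomposition}$(\tilde T,\beta)$. For each $z\in Z$:
\begin{enumerate}
\item Find a unit vector $y$ maximizing the quadratic form $\|\tilde T[y]\|_F^2-\lambda^2\|\tilde T[y]z\|^2$.
\item If the maximum is at least $(\beta\sigma/2)^2$, output a top right singular vector of $\tilde T[y]$.
\end{enumerate}
\end{minipage}}\end{center}

\subsection{Underdetermined ICA}

The algorithm takes a radius $R$ and a threshold $\tau\in(0,1]$ for the truncation error. With a small absolute constant $c_0$, define in order
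\begin{gather*}
p=\Big(\frac{\tau}{32}\Big)^3,\qquad \kappa=\frac{\eps p}{32\sqrt m},\qquad
\alpha=\frac{\tau}{2(d+2)!\log(e/\kappa)},\qquad
\xi=\min\Big\{\frac p{64},\frac{\alpha\sigma}{32\lambda}\Big\},\\
r=\frac{c_0}{\sqrt{n+\log(m/\xi)}},\qquad r_1=\frac{r\sqrt p}{4},\qquad \rho_0=\kappa r,\\
L=\Big\lceil \frac{Cd^2\log m}{\kappa^2\alpha^2}\Big\rceil,\qquad
L'=\Big\lceil\frac{C\log m}{p}\Big\rceil,\qquad
N=\Big\lceil\frac{C\log(L/\xi)}{\xi^2}\Big\rceil .
\end{gather*}
Each Gaussian expectation below is estimated by an average over $\lceil CLn^{d+2}/\xi^2\rceil$ random points. This uses no further samples of $x$.

\begin{center}\fbox{\begin{minipage}{0.92\textwidth}
{\bf Smoothed Fourier PCA}$(R,\tau)$
\begin{enumerate}
\item (Normalization) Draw a sample $x_0$, and replace every later sample $x$ by $(x-x_0)/(100R)$. Let $\hat\phi$ be the empirical characteristic function of $N$ samples. Let $\hat f(u)$ be the principal logarithm of $\hat\phi(u)$ if $|\hat\phi(u)-1|\le1/2$, and $0$ otherwise.
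\item (Smoothed derivatives) Repeat $L$ times. Pick $u\sim N(0,r^2I)$, and pick $\rho$ uniformly in $[\rho_0,r]$. If $\|u\|\le1/2$, then for $k=d+1$ and $k=d+2$ estimate $\E\hat f(u+\rho g)H_k(g)$, and run {\bf Partial Decomposition} with $\beta=\alpha/4$ on its real and imaginary parts. Record the outputs.
\item (Large samples) Repeat $L'$ times. Draw fresh samples $x,x'$. If they differ, put $v=(x-x')/\|x-x'\|$ and $P_v=I-vv^T$, and estimate
\[
2\re\E\big[\hat f(r_1P_vg)-\hat f(r_1P_vg+\rho_0g')\big].
\]
Record $v$ if the estimate is at least $p/3$.
\item (Pruning) Return a maximal set of recorded vectors with pairwise $\dist$ greater than $2\eps$.
\end{enumerate}
\end{minipage}}\end{center}

Here is an outline of the analysis. Theorem~\ref{thm:marc} says that $\psi_j$ is not close to a polynomial. If this is still so after smoothing at scale $\rho_0$, then some smoothed derivative is large, and Step~2 finds $A_j$. Otherwise smoothing at this tiny scale changes $\psi_j$ noticeably. In that case $s_j$ is enormous with noticeable probability, and Step~3 finds $A_j$. The test in Step~3 rejects directions produced by two or more large sources.

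\section{A quantitative Marcinkiewicz theorem}

In this section $s$ is a real random variable and $a=10^{-3}$.

\subsection{Extrapolation}

We first turn information on a short real interval into information on a complex disc. The price is a truncation of $s$.

\begin{lemma}\label{lem:extrap}
Let $Q$ be a polynomial with $|Q(z)|\le B'$ for $|z|\le2$. Let $J\ge\max\{4B',1000\}$ be an integer and let $0<\delta\le J^{-2}$. Suppose that $|\phi_s(t)-e^{Q(it)}|\le\delta^{2J}$ for all real $|t|\le J\delta$. Then $\Pr(|s|>36J)\le e^{-2J}$. Moreover, if $\tilde s$ is $s$ conditioned on $|s|\le36J$, then
\[
|\E e^{z\tilde s}-e^{Q(z)}|\le e^{-J/2}\qquad\text{for all complex }|z|\le a .
\]
\end{lemma}

\begin{proof}
Let $G(w)=e^{Q(iw)}$. Cauchy's estimate gives $|G^{(l)}(w)|\le l!\,e^{J/4}$ for $|w|\le1$. For $0\le t\le\delta$, compare the central differences of order $2J$ of $\phi_s$ and $G$:
\[
\E\big(2\sin(ts/2)\big)^{2J}=\sum_{|j|\le J}(-1)^j\binom{2J}{J+j}\phi_s(jt)
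\le\delta^{2J}\big(4^J+(2J)!\,e^{J/4}\big)\le(4J\delta)^{2J}.
\]
Let $Y=\min\{|s|,1/\delta\}$. The average of $|2\sin(ts/2)|$ over $t\in[0,\delta]$ is at least $\delta Y/\pi$, as one sees by treating $\delta|s|\le\pi$ and $\delta|s|>\pi$ separately. Jensen's inequality now gives $\|Y\|_{2J}\le4\pi J\le13J$. Since $36J<1/\delta$, we obtain $\Pr(|s|>36J)\le(13/36)^{2J}\le e^{-2J}$.

Let $\nabla$ be the forward difference with step $\delta$. Interpolation at $0,\delta,\dots,(J-1)\delta$ is the linear operator
\[
\cI F(w)=\sum_{l<J}\frac{\nabla^lF(0)}{l!\,\delta^l}\prod_{0\le j<l}(w-j\delta).
\]
Fix $|w|\le a$, so that each factor $|w-j\delta|$ is at most $2a$. Fact~\ref{fact:interp} and the hypothesis give, respectively,
\[
|G(w)-\cI G(w)|\le(2a)^Je^{J/4}\le e^{-J},\qquad
|\cI G(w)-\cI\phi_s(w)|\le\delta^{2J}\sum_{l<J}\frac{(4a/\delta)^l}{l!}\le e^{-J}.
\]
Next, $\cI\phi_s=\E\,\cI e_s$, where $e_s(w)=e^{iws}$. If $|s|\le36J$, then Fact~\ref{fact:interp} gives
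\[
|e_s(w)-\cI e_s(w)|\le(72aJ)^Je^{36aJ}/J!\le e^{-J}.
\]
For every value of $s$ we have $|\nabla^le_s(0)|=|e^{i\delta s}-1|^l\le(2\delta Y)^l$. Hence $|\cI e_s(w)|\le\sum_{l<J}(4aY)^l/l!$, and this has $L^2$ norm at most $e^{52aJ}$. By Cauchy--Schwarz, the event $|s|>36J$ contributes at most $e^{-0.9J}$ in absolute value to $\E\,\cI e_s(w)$.

Adding the four errors shows that $\E[e^{iws};|s|\le36J]$ is within $4e^{-0.9J}$ of $G(w)$. Dividing by $\Pr(|s|\le36J)$ changes it by at most $2e^{-2J}(e^{J/4}+1)$. The total is below $e^{-J/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:marc}}

Let $C_0$ be a large absolute constant, to be chosen last, and set
\[
B=\frac{e^{C_0\sqrt d}}{\Delta^2},\quad B'=Be^{2\sqrt d},\quad w=\frac a{32\sqrt d},\quad
J=\big\lceil4(B'+2)2^{\pi/w}\big\rceil,\quad \delta=\frac h{J^2}.
\]
Then $J=2^{O(\sqrt d)}/\Delta^2$, and $\delta^{2J}/4\ge(h/K)^K$ for every $K\ge4J+1$. We assume that $\err_d(s;r)<\delta^{2J}/4$, and show that $s$ is at distance less than $\Delta$ from a Gaussian.

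\paragraph{Step 1. Normalization.}
Let $P$ attain the truncation error. Since $\psi_s(-t)=\overline{\psi_s(t)}$, replacing $P(t)$ by $(P(t)+\overline{P(-t)})/2$ does not increase the error. Subtracting $P(0)$ at most doubles it. Translating $s$ removes the linear term. We obtain a real polynomial $Q$ of degree at most $d$ with
\[
Q(0)=Q'(0)=0,\qquad |\psi_s(t)-Q(it)|\le\delta^{2J}/2\quad(|t|\le r).
\]
Some $t\in[-r,r]$ has $|Q(it)|\ge h/2$, so $Q\ne0$. Rescale $s$, and $Q$ and $r$ with it, so that the maximum of $|Q(it)|$ over $[-\sqrt d,\sqrt d]$ equals $B$.

Put $z(\theta)=i\sqrt d\sin\theta$. Then $Q(z(\theta))$ is a trigonometric polynomial of degree at most $d$, bounded by $B$ on the real line. The map $z(\cdot)$ is onto $\C$, and $|z(\theta)|\ge\sqrt d\,|\im\theta|$. So Fact~\ref{fact:complex}(a) gives
\begin{equation}\label{eq:growth}
|Q(z(\theta))|\le Be^{d|\im\theta|}\quad(\theta\in\C),\qquad |Q(z)|\le Be^{\sqrt d\,|z|}\quad(z\in\C).
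\end{equation}
In particular $|Q(z)|\le B'$ for $|z|\le2$, and the Schwarz lemma gives $|Q(z)|\le B'|z|^2/4$ there. Thus either $r>2$ or $h/2\le B'r^2/4$. In both cases $r\ge h/J=J\delta$.

Lemma~\ref{lem:extrap} therefore applies. Write $\cM(z)=\E e^{z\tilde s}$. This function is entire, and $|\cM(z)|\le\cM(\re z)$. On $|z|\le a$ we have $|e^{Q}|\ge e^{-J/4}$. So $\Lambda=\log\cM$ is analytic on that disc, and
\begin{equation}\label{eq:close}
|\cM(z)-e^{Q(z)}|\le e^{-J/2},\qquad|\Lambda(z)-Q(z)|\le1\qquad(|z|\le a).
\end{equation}

\paragraph{Step 2. $Q$ is large on a short real interval.}
Let $S$ be the maximum of $|Q|$ on $[-a/16,a/16]$. We claim that, with $C_1=8\pi^2/a$,
\begin{equation}\label{eq:S}
S\ge Be^{-C_1\sqrt d}-2 .
\end{equation}
Let $\Phi(\theta)=\cM(z(\theta))-e^{Q(z(\theta))}$. In the strip $|\im\theta|\le4w$ we have $|\re z(\theta)|\le2\sqrt d\,|\im\theta|\le a/4$. So \eqref{eq:growth} and \eqref{eq:close} give $|\Phi|\le3e^{B'}$ in this strip. On the disc $|\theta|\le w$ we have $|z(\theta)|\le a$, so $|\Phi|\le e^{-J/2}$.

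Apply Fact~\ref{fact:complex}(b) with radii $w,2w,4w$ at the centers $0,\pm w,\pm2w,\dots$ in turn. The middle disc at one center contains the small disc at the next. By induction,
\[
|\Phi(\theta)|\le3e^{B'}\exp(-J2^{-|j|-2})\qquad\text{for }|\theta-jw|\le2w .
\]
For $|j|\le\pi/w$ the right side is at most $1$. Since $\Phi$ has period $2\pi$, it follows that $|\Phi|\le1$ on the whole strip $|\im\theta|\le w$.

In this strip $|\re z(\theta)|\le a/16$, so $|e^{Q(z(\theta))}|\le\cM(\re z(\theta))+1\le e^S+2$. Thus $\re Q(z(\theta))\le S+2$. The function $\tanh(\pi\theta/(4w))$ maps the strip conformally onto the unit disc. Fact~\ref{fact:complex}(c) then gives $|Q(z(\theta))|\le(S+2)e^{\pi|\theta|/(2w)}$ for real $\theta$. The left side equals $B$ at some $\theta\in[-\pi/2,\pi/2]$, which proves \eqref{eq:S}.

\paragraph{Step 3. The variance is large.}
We express $Q''$ as an average of a function that is almost nonnegative. Let $D\ge1$ be a constant, and put
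\[
b=\frac{a}{16D\sqrt d},\qquad y=2\pi b,\qquad U(t)=Q(t)-\re Q(t+iy)\quad(t\in\R).
\]
For $|t|\le a/2$ we have $\re\Lambda(t+iy)\le\Lambda(t)$, so $U(t)\ge-2$ by \eqref{eq:close}. For all real $t$, \eqref{eq:growth} gives $|U(t)|\le3Be^{|t|/(4b)}$. Hence the negative part of $U$ satisfies
\begin{equation}\label{eq:neg}
U^-(t)\le2+3Be^{-a/(8b)}e^{|t|/(2b)} .
\end{equation}

Let $X$ be the sum of two independent logistic variables with density $1/(4b\cosh^2(t/2b))$. For $|z|<1/b$,
\[
\E e^{zX}=\Big(\frac{\pi bz}{\sin\pi bz}\Big)^2=\frac{y^2z^2/2}{1-\cos yz}.
\]
By Taylor's formula, the map $F\mapsto\E F(\cdot+X)$ acts on polynomials as this power series in $\partial=d/dt$. Also $U=(1-\cos y\partial)Q$. Therefore
\[
\E U(t+X)=\tfrac12y^2Q''(t).
\]
A shift by $t$ changes the logistic density by a factor of at most $e^{|t|/b}$, and the same then holds for the density of $X$. It follows that
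\[
\tfrac12y^2|Q''(t)|\le e^{|t|/b}\,\E|U(X)|=e^{|t|/b}\big(\tfrac12y^2Q''(0)+2\E U^-(X)\big).
\]
We have $\E e^{|X|/(2b)}\le2(\pi/2)^2<5$, so \eqref{eq:neg} gives $\E U^-(X)\le2+15Be^{-2D\sqrt d}$. Since $Q(0)=Q'(0)=0$, some $|t|\le a/16$ has $|Q''(t)|\ge S$. With \eqref{eq:S}, this yields
\[
Q''(0)\ge e^{-D\sqrt d}\big(Be^{-C_1\sqrt d}-2\big)-4y^{-2}\big(2+15Be^{-2D\sqrt d}\big).
\]
As $y^{-2}=O(D^2d)$, we can fix an absolute $D$ such that $60y^{-2}e^{-D\sqrt d}\le\frac12e^{-C_1\sqrt d}$ for all $d\ge2$. The variance $v=\Lambda''(0)$ of $\tilde s$ is within $2/a^2$ of $Q''(0)$, by \eqref{eq:close} and Cauchy's estimate. Put $C_2=C_1+D+1$, which does not depend on $C_0$. For large $C_0$,
\[
v\ge\tfrac12Be^{-(C_1+D)\sqrt d}-O(d)\ge Be^{-C_2\sqrt d}.
\]

\paragraph{Step 4. Closeness to a Gaussian.}
On $|z|\le a$ we have $|\Lambda|\le2B'$. Cauchy's estimates give $v\le4B'/a^2$ and
\[
|\Lambda(it)-it\E\tilde s+vt^2/2|\le4B'|t|^3/a^3\qquad(|t|\le a/2).
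\]
Let $T=a^3v/(16B')\le a/4$. For $|t|\le T$ the last bound is at most $vt^2/4$, and so
\[
|\phi_{\tilde s}(t)-e^{it\E\tilde s-vt^2/2}|\le4a^{-3}B'|t|^3e^{-vt^2/4}.
\]
By Fact~\ref{fact:esseen}, the Kolmogorov distance from $\tilde s$ to $N(\E\tilde s,v)$ is
\[
O(B'v^{-3/2})=O\big(\Delta\, e^{(2+3C_2/2-C_0/2)\sqrt d}\big).
\]
The distance from $s$ to $\tilde s$ is at most $e^{-2J}\le1/B$. For large $C_0$ the sum of the two distances is less than $\Delta$, a contradiction. \qed

\section{Partial tensor decomposition}

Call the set $Z$ \emph{good} if it has three properties:
\begin{enumerate}
\item Every $z\in Z$ has norm at most $1$.
\item For every $z\in Z$, at most one index $j$ has $|A_j^Tz|<\zeta$.
\item For every $j$, some $z\in Z$ has $|A_j^Tz|\le1/(4\lambda)$.
\end{enumerate}

\begin{lemma}\label{lem:net}
$Z$ is good with probability at least $0.98$.
\end{lemma}

\begin{proof}
With probability at least $0.99$ we have $\|g\|^2+\|g'\|^2\le225n$. Then the curve defining $Z$ has norm and speed at most $1$. It meets each hyperplane $A_j^\perp$, so the first and third properties hold.

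For $i\ne j$, let $G$ be the $2\times2$ standard Gaussian matrix obtained by projecting $g,g'$ onto the span of $A_i,A_j$. If $\sigma_2(G)\le t$, then one column of $G$ is within $\sqrt2t$ of the span of the other. This has probability at most $3t$. So with probability at least $0.99$, all pairs have $\sigma_2(G)\ge1/(150m^2)$. By \eqref{eq:sep}, the vector $(A_i^Tz,A_j^Tz)$ then has norm at least $(\sigma/\sqrt\ell)\,\sigma_2(G)/(15\sqrt n)\ge\sqrt2\zeta$ for all $z\in Z$.
\end{proof}

\begin{theorem}\label{thm:tensor}
Let $Z$ be good, $k>d$ and $\beta>0$. Let $T=\sum_jc_jA_j^{\otimes k}$ with real $c_j$, and let $\|\tilde T-T\|_F\le\beta\sigma/(4\lambda)$. Then every output of {\bf Partial Decomposition}$(\tilde T,\beta)$ is within $\dist$ at most $\eps$ of a column. Every column with $|c_j|\ge\beta$ is within $\dist$ at most $\eps$ of an output.
\end{theorem}

\begin{proof}
For a unit vector $y$, put $w_i=c_i\langle A_i^{\otimes\ell},y\rangle$. Then $T[y]=\sum_iw_iA_i^{\otimes(k-\ell-1)}A_i^T$, and $\|\tilde T[y]-T[y]\|_F\le\beta\sigma/(4\lambda)$.

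Suppose that $z$ and $y$ produce an output $v$. Let $j$ minimize $|A_j^Tz|$, and let $S=\|\tilde T[y]\|_F$. Then $S\ge\beta\sigma/2$ and $\|\tilde T[y]z\|\le S/\lambda$. In particular $\|\tilde T[y]-T[y]\|_F\le S/(2\lambda)$. Since $k-\ell-1\ge\ell$,
\[
\sigma\zeta\Big(\sum_{i\ne j}w_i^2\Big)^{1/2}\le\|T[y]z\|\le\frac{3S}{2\lambda}.
\]
Hence $\sum_{i\ne j}|w_i|\le0.15\,\eps S$. So $\tilde T[y]=bA_j^T+E$ for some vector $b$, with $\|E\|_F\le\eps S/5$. The top singular value $\sigma_1$ of $\tilde T[y]$ is at least $S-2\|E\|_F\ge3S/5$. We have $v=\tilde T[y]^Tu/\sigma_1$ for a unit vector $u$. Thus the component of $v$ orthogonal to $A_j$ has norm at most $\eps/3$, and $\dist(v,A_j)\le\eps$.

Now let $|c_j|\ge\beta$. Choose $z\in Z$ with $|A_j^Tz|\le1/(4\lambda)<\zeta$, so that $j$ is the minimizing index for $z$. There is a unit vector $y$ orthogonal to $A_i^{\otimes\ell}$ for all $i\ne j$, with $\langle A_j^{\otimes\ell},y\rangle\ge\sigma$. For this $y$ we have $|w_j|\ge\beta\sigma$, and therefore
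\[
\|\tilde T[y]\|_F\ge\tfrac34|w_j|,\qquad\lambda\|\tilde T[y]z\|\le\tfrac12|w_j|.
\]
The quadratic form is at least $5w_j^2/16\ge(\beta\sigma/2)^2$. So $z$ produces an output, which is close to $A_j$ by the previous paragraph.
\end{proof}

\section{Underdetermined ICA}

\subsection{Normalization}

By Markov's inequality, with probability at least $0.99$ the sample $x_0$ satisfies $\Pr(\|x-x_0\|>R\mid x_0)\le0.01$. Fix such an $x_0$. Until Section~\ref{sec:mainproof} we work with the normalized samples and scale the sources accordingly. Thus
\[
\Pr(\|x\|>0.01)\le0.01,\qquad\Pr(\|x-x'\|>0.01)\le10^{-4}.
\]
The variable $A_j^Tx$ is $s_j$ plus an independent term. Conditioning on that term shows that some translate of $s_j$ satisfies $\Pr(|s_j|>0.01)\le0.01$. We use these translates, and absorb the shifts into the mean $\bar\eta$ of the noise.

It follows that $|\phi-1|\le0.03$ on the unit ball, and $|\phi_j-1|\le0.03$ on $[-1,1]$. On these sets $\psi$ and $\psi_j$ are principal logarithms, bounded by $0.04$. Let $f_j$ equal $\psi_j$ on $[-1,1]$ and $0$ elsewhere, and define
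\[
f(u)=\sum_jf_j(A_j^Tu)+i\bar\eta^Tu-\tfrac12u^T\Sigma u\qquad(u\in\R^n).
\]
By independence, $f=\psi$ on the unit ball. Taking real parts, and using $\re f_j\le0$, gives $\|\Sigma\|\le0.08$. Taking imaginary parts gives $\|\bar\eta\|\le0.04(m+1)$. Hence $|f(u)|\le m\|u\|^2$ outside the ball.

Let $W_{j,k}(t,\rho)=\E f_j(t+\rho g)H_k(g)$. For $k\ge3$, \eqref{eq:ridge} gives
\begin{equation}\label{eq:tensor}
\E f(u+\rho g)H_k(g)=\sum_jW_{j,k}(A_j^Tu,\rho)\,A_j^{\otimes k}.
\end{equation}
We also use $\chi_j(\rho)=\E(1-e^{-\rho^2y_j^2/2})=\E(1-|\phi_j(\rho g)|^2)$. For $\rho\ge0$ this function is continuous and nondecreasing, and $\chi_j(0)=0$.

\subsection{Sample complexity}

\begin{lemma}\label{lem:oracle}
Let $\nu$ be a possibly degenerate Gaussian measure, chosen independently of the $N$ samples. Suppose its mean has norm at most $1/2$ and its covariance is at most $r^2I$. Then $\|\hat f-f\|_{L^2(\nu)}\le\xi$, except with probability at most $16\xi^{-2}e^{-N\xi^2/64}$.
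\end{lemma}

\begin{proof}
Call a point $u$ of the unit ball bad if $|\hat\phi(u)-\phi(u)|>\xi/4$. By Hoeffding's inequality, a fixed point is bad with probability at most $4e^{-N\xi^2/64}$. By Fubini's theorem and Markov's inequality, the bad points have $\nu$-measure at most $\xi^2/4$, except with the stated probability. We have $|\hat f-f|\le1$ at bad points, and $|\hat f-f|\le\xi/2$ on the rest of the ball.

Outside the ball, $|\hat f-f|\le2m\|u\|^2$. This region contributes at most $4m^2\E[(2r\|g\|)^4;\,2r\|g\|>1]$ to the squared norm. By Cauchy--Schwarz and the bound $\Pr(\|g\|^2>t)\le2^{n/2}e^{-t/4}$, this is at most $\xi^2/4$ when $c_0$ is small.
\end{proof}

\subsection{Truncation error and smoothed derivatives}

\begin{lemma}\label{lem:dich}
If $\err_d(s_j;r)\ge\tau$, then at least one of the following holds.
\begin{enumerate}
\item[(a)] With probability at least $c(\kappa\alpha/d)^2$, a trial of Step 2 has $\|u\|\le1/2$ and $|W_{j,k}(A_j^Tu,\rho)|\ge\alpha/2$ for some $k\in\{d+1,d+2\}$.
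\item[(b)] $\chi_j(\rho_0)\ge p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $W_k=W_{j,k}$ and $G(t,v)=\E f_j(t+\sqrt v\,g)$. For $v>0$ the function $G$ is smooth, and
\[
\partial_vG=\tfrac12\partial_t^2G,\qquad \partial_t^kG(t,\rho^2)=\sqrt{k!}\,\rho^{-k}W_k(t,\rho).
\]
Differentiating the second identity gives
\[
\rho\,\partial_tW_k=\sqrt{k+1}\,W_{k+1},\qquad
\rho\,\partial_\rho W_k=kW_k+\sqrt{(k+1)(k+2)}\,W_{k+2}.
\]
Every $W_l$ is bounded by $0.04$. So for $k\ge1$ and $\rho\ge\rho_0$, the function $W_k$ is $(k/\rho_0)$-Lipschitz in each variable.

Suppose that $|W_k(t_*,\rho_*)|>\alpha$ for some $k\in\{d+1,d+2\}$, $|t_*|\le r$ and $\rho_*\in[\rho_0,r]$. Put $\delta=\rho_0\alpha/(4(d+2))$. A trial has $|A_j^Tu-t_*|\le\delta$ and $|\rho-\rho_*|\le\delta$ with probability $\Omega((\delta/r)^2)$, and then $|W_k(A_j^Tu,\rho)|\ge\alpha/2$. Given this event, $\E\|u\|^2\le(n+3)r^2\le1/8$, so $\|u\|\le1/2$ with probability at least $1/2$. This is (a).

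Otherwise $|W_{d+1}|$ and $|W_{d+2}|$ are at most $\alpha$ throughout $[-r,r]\times[\rho_0,r]$. For $|t|\le r$, Taylor's formula in $v$ around $r^2$ gives
\[
\Big|G(t,\rho_0^2)-\sum_{l=0}^{\ell}\frac{(\rho_0^2-r^2)^l}{2^l\,l!}\partial_t^{2l}G(t,r^2)\Big|
\le\int_{\rho_0^2}^{r^2}\frac{v^\ell\,|\partial_t^{d+2}G(t,v)|}{2^{\ell+1}\ell!}\,dv
\le(d+2)!\,\alpha\log\frac1\kappa .
\]
Replace each $\partial_t^{2l}G(t,r^2)$ by its Taylor polynomial of degree $d-2l$ at $t=0$. By the bound on $W_{d+1}$, the sum changes by at most $\sum_l2^{-l}\sqrt{(d+1)!}\,\alpha\le(d+2)!\,\alpha$. So on $[-r,r]$, the function $G(\cdot,\rho_0^2)$ is within $\tau/2$ of a polynomial of degree at most $d$.

Consequently some $|t|\le r$ has $|G(t,\rho_0^2)-\psi_j(t)|\ge\tau/2$. Separating the event $\rho_0|g|>1/2$, and then applying Jensen's inequality in $g$, we get
\[
\frac\tau2\le2\,\E|\phi_j(t+\rho_0g)-\phi_j(t)|+4\rho_0^2\le2\,\E\min\{2,\rho_0|s_j|\}+\frac\tau8 .
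\]
Thus $\Pr(\rho_0|s_j|\ge\tau/16)\ge\tau/16$. Since $\Pr(|s_j'|\le0.01)\ge0.99$ and $\rho_0\le\tau$, it follows that $\Pr(\rho_0|y_j|\ge\tau/20)\ge\tau/20$. Hence $\chi_j(\rho_0)\ge(\tau/20)^3/4\ge p$, which is (b).
\end{proof}

\subsection{Large samples}

For a unit vector $v$, let $\Gamma(v)=2\re\E[f(r_1P_vg)-f(r_1P_vg+\rho_0g')]$.

\begin{lemma}\label{lem:large}
If $\Gamma(v)>p/8$, then $\dist(v,A_i)\le\eps$ for some $i$. If $\chi_j(\rho_0)\ge p$, then with probability at least $p/17$ a trial of Step 3 has $\dist(v,A_j)\le\eps$ and $\Gamma(v)\ge p/2$.
\end{lemma}

\begin{proof}
Let $\theta_i=\|P_vA_i\|$ and $\Psi_i(\rho)=-2\re\E f_i(\rho g)$. Then
\begin{equation}\label{eq:gamma}
\Gamma(v)=\rho_0^2\operatorname{tr}\Sigma+\sum_i\Big[\Psi_i\Big(\sqrt{r_1^2\theta_i^2+\rho_0^2}\Big)-\Psi_i(r_1\theta_i)\Big].
\end{equation}
The function $-2\re f_i$ takes values in $[0,1]$. The total variation distance between $N(0,b^2)$ and $N(0,b^2+\rho_0^2)$ is at most $\rho_0^2/b^2$. So a summand with $\theta_i\ge\eps/2$ has absolute value at most $4\rho_0^2/(r_1\eps)^2=p/(16m)$. The noise term lies in $[0,\kappa^2]$, and $\kappa^2\le p/16$. Hence $\Gamma(v)>p/8$ forces some $\theta_i<\eps/2$, which proves the first claim.

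For the second, choose $\rho_*\in(0,\rho_0)$ with $\chi_j(\rho_*)=p/8$. Since $1-e^{-t}\le\min\{1,t\}$, we have $|y_j|\ge\sqrt{p/8}/\rho_*$ with probability at least $p/16$. Write $x-x'=y_jA_j+z$, where $z$ is independent of $y_j$. As $y_j$ is symmetric, both $z+y_jA_j$ and $z-y_jA_j$ have the law of $x-x'$. So $\|z\|\le0.01$ with probability at least $0.99$.

Both events occur with probability at least $p/17$. Then $x\ne x'$ and $|y_j|\theta_j=\|P_vz\|\le0.01$, so $\theta_j\le\rho_*/\sqrt p$. This implies $r_1\theta_j\le\rho_*$ and $\dist(v,A_j)\le\eps$. By the separation of the columns, $\theta_i\ge\eps/2$ for all $i\ne j$.

On $[-1,1]$ we have $1-|\phi_j|^2\le-2\re\psi_j\le2(1-|\phi_j|^2)$. Since $\Pr(\rho|g|>1)\le\rho^2$, this gives $\chi_j(\rho)-\rho^2\le\Psi_j(\rho)\le2\chi_j(\rho)$. So the $j$th summand of \eqref{eq:gamma} is at least
\[
\chi_j(\rho_0)-2\rho_0^2-2\chi_j(\rho_*)\ge5p/8 .
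\]
The other terms total at least $-p/16$.
\end{proof}

\subsection{Main theorem and proof}\label{sec:mainproof}

We return to the original units. The parameter $r$ of Section~\ref{sec:alg} satisfies
\begin{equation}\label{eq:r}
r^{-2}=O\big(n+d\log(dm/(\sigma\tau\eps))\big).
\end{equation}

\begin{theorem}\label{thm:full}
Let $R$ be a radius and $0<\tau\le1$. With probability at least $9/10$, {\bf Smoothed Fourier PCA}$(R,\tau)$ returns an $\eps$-correct list containing every column $A_j$ with
\[
\err_d\big(s_j;\,r/(100R)\big)\ge\tau .
\]
It uses $d^{O(d)}\poly(m,1/\sigma,1/\tau)\,\eps^{-2}\log^3(2/\eps)$ samples and $(nd)^{O(d)}\poly(m,1/\sigma,1/\tau,1/\eps)$ time.
\end{theorem}

\begin{proof}
\emph{All estimates are accurate.} With probability at least $0.97$, the normalization succeeds and $Z$ is good. The algorithm integrates against at most $3L$ Gaussian measures, and each satisfies the hypotheses of Lemma~\ref{lem:oracle}. By the choice of $N$, the conclusion of that lemma holds for all of them with probability at least $0.99$. Since $|\hat f|\le1$, Chebyshev's inequality and \eqref{eq:bessel} show that with probability at least $0.99$ each of these integrals is estimated to within $\xi$. Then, by \eqref{eq:bessel}, every estimated tensor is within $2\xi\le(\alpha/4)\sigma/(4\lambda)$ of \eqref{eq:tensor} in Frobenius norm. Every estimate in Step 3 is within $8\xi\le p/8$ of $\Gamma(v)$.

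\emph{The list is correct.} By Theorem~\ref{thm:tensor} and Lemma~\ref{lem:large}, every recorded vector is within $\dist$ at most $\eps$ of a column. Distinct columns are at least $8\eps$ apart. So pruning keeps exactly one vector for each column that has been recorded.

\emph{The list is complete.} Apply Lemma~\ref{lem:dich} to each source that satisfies the hypothesis. In case (a), a successful trial of Step 2 gives a coefficient whose real or imaginary part has absolute value at least $\alpha/4$. The column is then recorded, by Theorem~\ref{thm:tensor}. In case (b), a successful trial of Step 3 records it, by Lemma~\ref{lem:large}. By the choice of $L$ and $L'$, with probability at least $0.99$ every such source has a successful trial.

The failure probabilities sum to less than $1/10$. The algorithm draws $N+2L'+1$ samples, and $1/\xi\le d^{O(d)}\poly(m,1/\sigma,1/\tau)\eps^{-1}\log(2/\eps)$. Evaluating $\hat f$ takes time $O(Nn)$, and a call to {\bf Partial Decomposition} takes time $\lambda n^{O(d)}$. The stated bounds follow.
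\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $K\ge d^2$ as in Theorem~\ref{thm:marc}, and set
\[
Y=\frac{CKn}{\omega}\log\frac{2m}{\sigma\eps},\qquad\tau=Y^{-4K}.
\]
By \eqref{eq:r}, $r^{-2}=O(Y^{3/2}\log Y)$, so $14\cdot10^4\,r^{-2}\le Y^2$ when $C$ is large. Put $r'=r/(100R)$. Average the inequality $-\log|\phi_j(t)|\ge\frac12\E(1-\cos ty_j)$ over $t\in[0,r']$, and use $1-\frac{\sin z}{z}\ge\frac17\min\{1,z^2\}$. If $\omega_j\ge\omega$, this gives
\[
\max_{|t|\le r'}\big(-\log|\phi_j(t)|\big)\ge\tfrac1{14}\E\min\{1,(r'y_j)^2\}\ge\frac{r^2\omega}{14\cdot10^4}\ge Y^{-3}.
\]
If $s_j$ is also $\Delta$-far from Gaussian, Theorem~\ref{thm:marc} gives $\err_d(s_j;r')\ge(Y^{-3}/K)^K\ge\tau$. Now apply Theorem~\ref{thm:full}. Since $(\log z)^b\le b^bz$ for $z\ge1$, we have $1/\tau\le(Kn/\omega)^{O(K)}m/(\sigma\eps)$. Finally $K\le(2/\Delta)^{O(\sqrt d)}$, which gives the stated complexity.
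\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iid}]
No atom of $s_1$ has mass above $1-\Delta$. By independence the same is true of $x$, so $\Pr(x\ne x')\ge\Delta$. Let $R$ be the largest of $n_0=\lceil C/\Delta\rceil$ independent copies of $\|x-x'\|$. With probability at least $0.95$, it is positive and is a radius. With probability at least $0.95$, a fresh pair satisfies $\Pr(\|x-x'\|\ge R\mid R)\ge1/(20n_0)$. Fix an $R$ with these properties. The $y_j$ are independent and symmetric, so
\[
\frac1{20n_0}\le\sum_j\Pr(|y_j|>R)+R^{-2}\,\E\Big\|\sum_jy_j\mathbf 1_{|y_j|\le R}\,A_j\Big\|^2=\sum_j\omega_j .
\]
The weights are equal. Apply Theorem~\ref{thm:main} with $\omega=1/(20n_0m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cum}]
Since $\E\|x-x'\|^2\le4mM$, the number $R=200\sqrt{mM}$ is a radius. Set $\tau=Y^{-4k}$, where
\[
Y=\frac{C(4k)^{k+2}mM}{\Delta_0}\log\frac{2m}{\sigma\eps}.
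\]
Then $1/r\le Y$ by \eqref{eq:r}. Let $l=k_j$. We use the bound $|\psi_j^{(l+1)}|\le2^ll!\,\E|s_j|^{l+1}/|\phi_j|^{l+1}$ from \cite[Section 4.4]{GVX}. For $|t|\le1/(100R)$ it gives $|\psi_j^{(l+1)}(t)|\le(4k)^{k+1}M$. Put
\[
\delta=\min\Big\{\frac r{100Rk},\ \frac{\Delta_0}{(4k)^{k+2}M}\Big\}\ge\frac2{Y^2}.
\]
On $[0,l\delta]$, the function $\psi_j^{(l)}$ stays within $\Delta_0/4$ of $i^l\cum_l(s_j)$. So the $l$th forward difference of $\psi_j$ at $0$, with step $\delta$, has modulus at least $\delta^l\Delta_0/2$. This difference annihilates polynomials of degree at most $d$. Hence $\err_d(s_j;r/(100R))\ge(\delta/2)^l\Delta_0/2\ge\tau$. Apply Theorem~\ref{thm:full}, and absorb the logarithms as before.
\end{proof}

\section{Lower bounds}

We show that a long run of vanishing cumulants makes ICA hard, and then construct distributions with long runs. For $k\ge d$, call a distribution $\mu$ \emph{$(d,k)$-flat} if
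\begin{enumerate}
\item it is symmetric and has all moments,
\item it has the form $\alpha N(0,1)+(1-\alpha)\mu_1$ for some $\alpha>0$ and some distribution $\mu_1$, and
\item its cumulants of orders in $(d,k]$ vanish.
\end{enumerate}

\begin{lemma}\label{lem:hard}
Fix an even $d\ge4$ and a $(d,k)$-flat distribution $\mu$. For infinitely many $m$ there are matrices $A,A'$ with unit columns that have the following properties.
\begin{enumerate}
\item $\sigma_m(A^{\odot\ell})$ and $\sigma_m(A'^{\odot\ell})$ are at least $1/m$.
\item Some column of $A$ has $\dist$ at least $1/d$ from every column of $A'$.
\item For $s\sim\mu^{\otimes m}$, the laws of $As$ and $A's$ are within $m^{-k/2}$ in total variation.
\end{enumerate}
\end{lemma}

\begin{proof}
Implied constants in this proof depend on $d,k,\mu$. Let $t$ be large, $n=2t+2$ and $m=4t+\ell+1$. Split $\{3,\dots,n\}$ into sets $I_1,I_2$ of size $t$. Both matrices have the $4t$ \emph{masking} columns $(e_j\pm e_i)/\sqrt2$, for $i\in\{1,2\}$ and $j\in I_i$. The other columns of $A$ are the unit vectors in the $e_1,e_2$ plane at angles $\pi l/(\ell+1)$, for $0\le l\le\ell$. In $A'$ these are rotated by $\pi/(d+2)$. The second property follows.

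Let $T$ be a combination of the $\ell$th tensor powers of the columns. The entries $T_{j,j,\dots,j}$ and $T_{i,j,\dots,j}$ are $2^{-\ell/2}$ times the sum and the difference of the two coefficients of $(e_j\pm e_i)/\sqrt2$. So the vector of masking coefficients has norm $O(\|T\|_F)$. The planar part of the combination therefore has norm $O(\sqrt m\,\|T\|_F)$. The $\ell$th powers of $\ell+1$ pairwise independent planar vectors are linearly independent, by the Vandermonde determinant. Hence $\sigma_m=\Omega(m^{-1/2})$, which gives the first property.

Let $X,X'\in\R^2$ be the contributions of the planar columns in the two models. Their cumulants of odd order, and of orders in $(d,k]$, vanish. For even $b\le d$, the $b$th cumulant of $X$ in direction $\theta$ is
\[
\cum_b(\mu)\sum_{l=0}^{\ell}\cos^b\big(\theta-\pi l/(\ell+1)\big).
\]
This does not depend on $\theta$, because $\cos^b$ contains only the frequencies $2j$ with $|j|\le\ell$. So $X$ and $X'$ have the same moments up to order $k$. Expand the translates of the Gaussian density to order $k$, and bound the remainder in $L^1$. This shows that $X+\sqrt Vg$ and $X'+\sqrt Vg$ are within $O(V^{-(k+1)/2})$ in total variation.

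Finally, condition on which masking sources are drawn from the component $N(0,1)$. If both sources attached to $j\in I_i$ are, then they contribute $N(0,e_ie_i^T+e_je_j^T)$. Except with probability $e^{-\Omega(t)}$, this happens for at least $V=\alpha^2t/2$ indices in each $I_i$. The observations are then $X+\sqrt Vg$ and $X'+\sqrt Vg$, plus an independent vector with the same law in both models. So the total variation distance is $O(m^{-(k+1)/2})$.
\end{proof}

The first construction uses Gauss--Hermite quadrature, a standard device in moment-matching lower bounds; see for example \cite{DKS}.

\begin{lemma}\label{lem:gh}
For odd $q\ge3$ and any $d\ge2$, there is a $(d,\max\{d,2q-1\})$-flat distribution that is $1/(4\sqrt q)$-far from Gaussian.
\end{lemma}

\begin{proof}
Take the equal mixture of $N(0,1)$ and the measure in Fact~\ref{fact:moment}(a). Its cumulants of orders $3,\dots,2q-1$ vanish. We have $H_{2l}(0)^2=\binom{2l}l4^{-l}\le(2l+1)^{-1/2}$, so $\sum_{l<q}H_l(0)^2\le\sqrt q$. The mixture thus has an atom of mass at least $1/(2\sqrt q)$, and is at distance at least $1/(4\sqrt q)$ from every continuous law. Its distance from every point mass is at least $1/4$.
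\end{proof}

The second construction reverses Step 2 in the proof of Theorem~\ref{thm:marc}.

\begin{lemma}\label{lem:gap}
For all large even $d$, there is a $(d,k)$-flat distribution with $k\ge e^{\sqrt d/30}$ that is $c$-far from Gaussian.
\end{lemma}

\begin{proof}
Put $w=\sqrt d/10$ and $k=2\lfloor e^{w/3}\rfloor$. Let $Q_0(z)=z^2/2+\cosh z-1$, and let $Q$ be its Taylor polynomial of degree $d$. We construct a distribution whose moment generating function agrees with $e^Q$ up to order $k$.

\emph{A signed solution.} For $|z|\le d/10$ we have $|Q-Q_0|\le\sum_{l>d}(e/10)^l\le e^{-d}/2$. So $E=e^{Q-Q_0}-1$ is bounded by $e^{-d}$ on that disc. The map $z=(4w/\pi)\arctan\zeta$ takes the unit disc onto the strip $|\re z|<w$. It takes $|\zeta|\le1-1/k$ into $|z|\le(2w/\pi)\log(2k)\le d/10$. By Cauchy's estimate, the Taylor coefficients of $E$ in the variable $\zeta$, up to degree $k$, are at most $4e^{-d}$.

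Truncate this series at degree $k$ and return to the variable $z$. We obtain a function $\tilde E$ that is analytic in the strip, even, and real on the real axis, with
\[
|\tilde E|\le4(k+1)e^{-d},\qquad\tilde E(z)=E(z)+O(z^{k+1}).
\]
By Fourier inversion, $\tilde E(z)e^{z^2/2}=\int e^{zt}\nu(t)\,dt$ for a real even function $\nu$. Moving the line of integration toward the edges of the strip gives
\[
|\nu(t)|\le4(k+1)e^{-d}e^{w^2/2-w|t|}\le e^{-d/2}e^{-w|t|}.
\]
Let $(b_j)_{j\in\mathbb Z}$ be the law of the difference of two independent Poisson variables of mean $1/2$. Its moment generating function is $e^{\cosh z-1}$, and $e^{-1}\le2^{|j|}|j|!\,b_j\le1$. Define the even function
\[
F(t)=\sum_jb_j\,(\gamma+\nu)(t-j).
\]
Then $\int e^{zt}F(t)\,dt=e^{Q_0}(1+\tilde E)=e^Q+O(z^{k+1})$. Also $|F(t)|\le Ce^{-|t|}$.

\emph{Positivity on a long interval.} Let $0\le t\le k^2$ and $j_0=\lfloor t\rfloor$. For large $d$ we have $2j_0\le e^{w-1}$. The bounds on $b_j$ then give $b_j\le e\,b_{j_0}e^{(w-1)|t-j|}$ for all $j$. Therefore
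\[
F(t)\ge b_{j_0}\Big(\gamma(1)-e^{1-d/2}\sum_je^{-|t-j|}\Big)\ge b_{j_0}/5 .
\]
So $F>0$ on $[-k^2,k^2]$, and $F\ge1/30$ on $[-1,1]$.

\emph{A positive solution.} Let $P$ be a nonzero polynomial of degree at most $k$ that is nonnegative on $\R$. Scale it to have maximum $1$ on $[-1,1]$. By Fact~\ref{fact:poly}, $\int_{-1}^1P\ge1/(4k^2)$, and for large $d$,
\[
\int PF\ge\frac1{120k^2}-2C\int_{k^2}^\infty(2t)^ke^{-t}\,dt>0 .
\]
Thus the Hankel matrix of the moments of $F$ up to order $k$ is positive definite. The same holds for $F-\alpha\gamma$ when $\alpha>0$ is small. By Fact~\ref{fact:moment}(b), some finitely supported positive measure has the moments of $F-\alpha\gamma$ up to order $k$. Symmetrize it and add $\alpha N(0,1)$. The result is a $(d,k)$-flat distribution.

Its first six moments do not depend on $d$, and its fourth cumulant is $1$. Distributions with these six moments are bounded away from the Gaussians in Kolmogorov distance. Otherwise a sequence of them would converge weakly to a Gaussian, and by uniform integrability the limit would have fourth cumulant $1$.
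\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Use Lemma~\ref{lem:gh} with the largest odd $q\le1/(16\Delta^2)$, or Lemma~\ref{lem:gap} if it applies and gives a larger $k$. In either case $k=\Omega(e^{\sqrt d/30}+1/\Delta^2)$. No list of $m$ vectors is $\frac1{3d}$-correct for both matrices of Lemma~\ref{lem:hard}. So an algorithm that succeeds with probability $3/4$ distinguishes the two models with advantage $1/2$. This takes at least $m^{k/2}/2$ samples.
\end{proof}

\section{Technical lemmas}

We record the classical results used above. For Facts~\ref{fact:interp} and~\ref{fact:poly} see \cite{DL}, for Fact~\ref{fact:complex} see \cite{Tit}, for Fact~\ref{fact:esseen} see \cite[XVI.3]{Fel}, and for Fact~\ref{fact:moment} see \cite{Sch}.

\begin{fact}[Hermite--Genocchi]\label{fact:interp}
Let $F$ be entire, and let $\cI F$ be its interpolating polynomial at $t_0,\dots,t_{J-1}$. Then
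\[
|F(w)-\cI F(w)|\le\frac{\max|F^{(J)}|}{J!}\prod_j|w-t_j|,
\]
where the maximum is over the convex hull of $w$ and the nodes.
\end{fact}

\begin{fact}\label{fact:complex}
\begin{enumerate}
\item[(a)] (Maximum principle) A trigonometric polynomial of degree $d$ that is bounded by $B$ on $\R$ is bounded by $Be^{d|\im\theta|}$ at $\theta\in\C$.
\item[(b)] (Three circles) If $M(\rho)$ is the maximum modulus of an entire function on the disc of radius $\rho$ about a fixed point, then $M(2\rho)^2\le M(\rho)M(4\rho)$.
\item[(c)] (Borel--Carath\'eodory) If $F$ is analytic in the unit disc, $F(0)=0$ and $\re F\le S$, then $|F(z)|\le2S|z|/(1-|z|)$.
\end{enumerate}
\end{fact}

\begin{fact}[Esseen]\label{fact:esseen}
For all $T,v>0$, the Kolmogorov distance between a random variable $s$ and $N(b,v)$ is at most
\[
\frac1\pi\int_{-T}^T\frac{|\phi_s(t)-e^{ibt-vt^2/2}|}{|t|}\,dt+\frac{C}{T\sqrt v}.
\]
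\end{fact}

\begin{fact}[Markov, Chebyshev]\label{fact:poly}
If a real polynomial $P$ of degree at most $k$ is bounded by $1$ on $[-1,1]$, then $|P'|\le k^2$ on $[-1,1]$, and $|P(t)|\le(2|t|)^k$ for real $|t|\ge1$.
\end{fact}

\begin{fact}\label{fact:moment}
\begin{enumerate}
\item[(a)] For odd $q$, there is a symmetric distribution on $q$ points that has the moments of $N(0,1)$ up to order $2q-1$. Its mass at $0$ is $1/\sum_{l<q}H_l(0)^2$.
\item[(b)] If $k$ is even and the matrix $(m_{i+j})_{0\le i,j\le k/2}$ is positive definite, then some finitely supported positive measure on $\R$ has moments $m_0,\dots,m_k$.
\end{enumerate}
\end{fact}

\section{Conclusion}

Three questions remain. (1) When $d$ and $1/\Delta$ grow together, is the optimal exponent closer to the sum or to the product of $2^{\Theta(\sqrt d)}$ and $1/\Delta^2$? (2) Our lower bound uses $m>n$. For square $A$, does the exponent of the running time have to depend on $\Delta$? (3) Can smoothing at many scales be used for independent subspace analysis, the generalization proposed in \cite{GVX}, without moment assumptions?

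\end{document}
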